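\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}{Assumption}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Flag}{\mathrm{Flag}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Minimax Regret for Bandits with Unknown Network Interference}
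\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments on marketplaces and social platforms are often run without knowing which units affect one another. We study the bandit model of Agarwal, Agarwal, Masoero and Whitehouse, in which $N$ units each receive one of $A$ treatments in each of $T$ rounds, and each unit's reward is an arbitrary function of the treatments of $s$ unknown neighbors. Their regret bound is $\wt O(N^{1/3}A^{2s/3}T^{2/3})$. We reduce it to $O((sA^s\log(NA))^{1/3}T^{2/3})$. We also prove a lower bound that matches this up to a factor $O(s^{1/3})$ for horizons from $A^s\log N$ to roughly $N^{s/2}$. We then show that the exponent $2/3$ can be beaten when every unit influences few others, as in any sparse undirected network. On undirected networks, the best exponent of $T$ attainable with polylogarithmic dependence on $N$ is $2/3-\Theta(1/s^2)$, and it lies strictly between $1/2$ and $2/3$ for all $s\ge9$. The algorithm uses hypergraph containers, and the lower bound uses Ruzsa--Szemer\'edi graphs.
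\end{abstract}

\section{Introduction}

A discount on one product changes the sales of other products, and a vaccine given to one person changes the risk faced by others. An experimenter who assigns treatments adaptively has to account for this interference, frequently without a map of where it occurs.

\citet{agarwal} formalized the problem as a multi-armed bandit with $A^N$ joint actions, in which each of $N$ units responds to the treatments of at most $s$ units. For known neighborhoods, regret $\wt O(\sqrt{A^sT})$ is now available \citep{jamshidi}. For unknown neighborhoods, Theorem~5.1 of \citet{agarwal} gives $\wt O(N^{1/3}(A^sT)^{2/3})$. This is informative only when the number of rounds exceeds the number of units, which is rare on a large platform. The later improvements that we know of require additive rewards or a minimum effect size. We determine how regret scales on large networks without either restriction.

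\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We give an algorithm with regret $O((sA^s\log(NA))^{1/3}T^{2/3})$ at every horizon (Theorem~\ref{thm:upper}). The dependence on $N$ becomes logarithmic, and the exponent of $A^s$ is halved.
\item We prove that regret $\Omega((A^s\log N)^{1/3}T^{2/3})$ is unavoidable on large networks (Theorem~\ref{thm:lower}). In that regime the dependence on $N$, $A$ and $T$ in (i) is optimal.
\item When each treatment affects a bounded number of units, we obtain regret $\mathrm{polylog}(NT)\,T^{2/3-1/(105s^2)}$ for fixed $A$ and $s$ (Theorem~\ref{thm:bounded}).
\item We show that a saving of order $1/s^2$ in the exponent is the most possible, even on undirected networks (Theorem~\ref{thm:rs}).
\end{enumerate}

\section{Related Work}

\textbf{Bandits with interference.}
The closest work is \citet{agarwal}, whose model and explore-then-commit template we adopt. \citet{jamshidi} prove graph-dependent upper and lower bounds for known undirected graphs. For unknown graphs they assume no degree bound, and their regret is exponential in $N$. \citet{wang} study binary treatments with additive effects. In our normalization they obtain an upper bound $\wt O((sT)^{2/3})$ and a lower bound $\Omega(\sqrt{sT})$ for unknown networks, and $\wt O(s\sqrt T)$ when the number of units affected by each treatment is known. \citet{gleich} prove bounds polynomial in $N$ for unknown networks, under additivity or a known minimum spillover.

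\textbf{Learning sparse structure.}
\citet{hao} show that sparse linear bandits can have regret of order $T^{2/3}$ because informative actions can be expensive. Our lower bounds use the same principle. Their proof relies on a specially designed action set and scalar feedback, so it does not apply to the present model. Our estimator is in the spirit of the Dantzig selector \citep{candes} and of the consistency tests that \citet{rosenberg} use for factored MDPs with unknown scopes.

\textbf{Techniques.}
Lemma~\ref{lem:lists} adapts the hard-core container argument of \citet[Theorems B and E]{campos}. We combine it with the halving method \citep{littlestone}. The lower bounds draw on the second-moment method for sparse mixtures \citep{ingster}, sequential counters \citep{sinz}, the graphs of \citet{ruzsa}, and degree reduction by expanders \citep{py}.

\section{Model \& Background}

\subsection{Problem Set-up}

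Let $A\ge2$ and $1\le s\le N$. Unit $n\in[N]$ has an unknown mean reward $r_n:[A]^N\to[0,1]$. In round $t$ the learner chooses an action $\ba_t\in[A]^N$ and sees $R_{nt}=r_n(\ba_t)+\epsilon_{nt}$ for every $n$. With $\bar r=N^{-1}\sum_nr_n$ and $\ba^*\in\arg\max\bar r$, the \emph{gap} of $\ba$ is $\bar r(\ba^*)-\bar r(\ba)$, and
\[
\Reg_T=\sum_{t=1}^T\big(\bar r(\ba^*)-\bar r(\ba_t)\big).
\]
We work under the two assumptions of \citet{agarwal}.

\begin{ass}\label{ass:noise}
The $\epsilon_{nt}$ are independent, centered and $1$-sub-Gaussian.
\end{ass}

\begin{ass}\label{ass:sparse}
Each $r_n$ depends only on the treatments of a set $\calN(n)$ of at most $s$ units.
\end{ass}

The learner knows $N,A,s,T$ but not the neighborhoods. We say that the network has \emph{influence at most $d$} if every unit lies in at most $d$ neighborhoods. It is \emph{undirected} if $n\in\calN(n)$ for all $n$, and $m\in\calN(n)$ exactly when $n\in\calN(m)$. An undirected network has influence at most $s$. Constants hidden by $O(\cdot)$ are universal.

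\subsection{Background on Juntas and Cell Means}

An \emph{$s$-junta} is a function $[A]^N\to[0,1]$ that depends on at most $s$ coordinates. A \emph{cell} is a set $Q=\{\ba:\ba_S=b\}$ with $|S|=s$ and $b\in[A]^S$. There are at most $(NA)^s$ cells. Write $f[Q]$ for the average of $f$ over $Q$. Cell means determine a junta in the supremum norm, even when its relevant coordinates cannot be identified.

\begin{prop}\label{prop:cells}
Any two $s$-juntas satisfy $\|f-f'\|_\infty\le3\max_Q|f[Q]-f'[Q]|$.
\end{prop}

The proof is in Appendix~\ref{app:upper}.

\section{Network Bandits with Unknown Interference}

Algorithm~\ref{alg:etc} explores uniformly and then fits, for each unit, the junta that best reproduces all empirical cell means. We write $\Fit(E)$ for its first three lines.

\begin{algorithm}[H]
\caption{Explore-Then-Commit with Cell Matching}\label{alg:etc}
\begin{algorithmic}[1]
\State Play independent uniform actions $\ba_1,\dots,\ba_E$.
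\State For each unit $n$ and cell $Q$, let $\wh\mu_n(Q)$ be the mean of $R_{nt}$ over rounds with $\ba_t\in Q$ (zero if there are none).
\State For each $n$, let $\wh r_n$ be an $s$-junta $f$ minimizing $\max_Q|f[Q]-\wh\mu_n(Q)|$.
\State In all remaining rounds, play a maximizer of $\sum_n\wh r_n$.
\end{algorithmic}
\end{algorithm}

Line 3 amounts to $\binom Ns$ linear programs of size $(NA)^{O(s)}$ per unit, in place of a Lasso with $A^N$ features. As in earlier work, we do not address the computational cost of the final maximization.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:noise} and~\ref{ass:sparse}, let $\delta\in(0,1)$ and $\lambda=\log(3N(NA)^s/\delta)$. For every $T\ge1$, Algorithm~\ref{alg:etc} with $E=\min\{T,\lceil(A^s\lambda)^{1/3}T^{2/3}\rceil\}$ has, with probability at least $1-\delta$,
\[
\Reg_T\le30\,(A^s\lambda)^{1/3}\,T^{2/3}.
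\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There are universal constants $c>0$ and $C_0\ge1$ with the following property. Let $s\ge2$, $T\ge A^s\log N$ and $N\ge C_0s^3T^{2/s}$. For every algorithm there is an instance satisfying Assumption~\ref{ass:sparse}, with independent standard Gaussian noise and influence $O(sT^{2/(3s)})$, on which
\[
\E\,\Reg_T\ge c\,(A^s\log N)^{1/3}\,T^{2/3}.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. In the range of Theorem~\ref{thm:lower} we have $A^s\le T\le N^{s/2}$, so the choice $\delta=1/T$ gives $\lambda=O(s\log N)$. The two theorems therefore determine the minimax expected regret in this range up to a factor $O(s^{1/3})$. If one insists that $n\in\calN(n)$, then for $s\ge3$ one can apply Theorem~\ref{thm:lower} with $s-1$ and add self-loops, at the cost of a further factor $A^{1/3}$.

\paragraph{Comparison to other approaches.}
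\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Lasso.} Up to logarithms, Theorem~\ref{thm:upper} improves on \citet[Theorem 5.1]{agarwal} by a factor $(NA^s)^{1/3}$, and it drops their requirement $T\gtrsim NA^{2s}$. In particular, the lower bound $\wt\Omega((A^sT)^{2/3})$ that they suggest by analogy with sparse linear bandits does not hold in this model.
\item \emph{Unstructured bandits.} Treating each action as an arm gives regret $O(\sqrt{A^NT})$. Some condition that $N$ is large relative to $T$ is therefore necessary in Theorem~\ref{thm:lower}.
\end{enumerate}

\section{Network Bandits with Bounded Influence}

The instances behind Theorem~\ref{thm:lower} contain treatments that affect many units. We now suppose that the learner knows a bound $d\ge1$ on the influence, although the graph is still unknown.

After a short exploration phase, the learner has a set $\calC$ of nearly optimal actions. Experiments inside $\calC$ are cheap, and the difficulty is to find informative ones. To do so, we randomize only a $q$-fraction of the treatments. This adds at most $sq$ to the expected cost of a round, and it reveals the entire reward function of about a $q^s$-fraction of the units. We then look for actions in $\calC$ that expose prediction errors on this sample of units. Such an action may be overfitted to the sample. We therefore replace it by a short list of actions drawn from a family so small that success on the sample implies success on the population.

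Say that a list $\Lambda$ of actions \emph{covers} $\ba$ if, for every set $S$ of at most $2s$ units, some $\ba'\in\Lambda$ has $\ba'_S=\ba_S$. Throughout this section, $\ell=2s\log(2NAT)$.

\begin{lemma}[Covering lists]\label{lem:lists}
For every nonempty $\calC\subseteq[A]^N$ and $p\in(0,1/2]$, there is a family $\calL$ of at most $\exp(\ell\lfloor2pNA\rfloor)$ lists, each consisting of at most $3\ell p^{-2s}$ actions from $\calC$, such that every $\ba\in\calC$ is covered by some list in $\calL$.
\end{lemma}

Put $\Gamma=(128dA\ell)^{2s}$ and $\omega=4+(3s+1)(4s+1)$. Algorithm~\ref{alg:probe} uses the parameters
\begin{equation}\label{eq:params}
\alpha=\Big(\frac{\Gamma^3}{T}\Big)^{\frac1{3\omega-2}},\qquad
\eps=\frac{\alpha^\omega}{\Gamma},\qquad
q=\alpha^3,\qquad
\theta=\alpha q^s,\qquad
p=\frac{\theta^2}{128dA\ell}.
\end{equation}
It halts as soon as $T$ rounds have been played, and it plays arbitrarily if some candidate set $\calV_n$ is ever empty.

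\begin{algorithm}[H]
\caption{Probe-and-Cover}\label{alg:probe}
\begin{algorithmic}[1]
\State Run $\Fit(\lceil196A^s\ell\alpha^2/\eps^2\rceil)$ to get $(\wh r_n)$. Let $\wh r=N^{-1}\sum_n\wh r_n$ and $\ba^0\in\arg\max\wh r$.\label{l:init}
\State Let $\calC=\{\ba:\wh r(\ba)\ge\wh r(\ba^0)-2\eps/\alpha\}$, and take $\calL$ from Lemma~\ref{lem:lists}.
\State Let $\calV_n$ be the set of $s$-juntas $f$ with values in $\eps\mathbb Z$ and $\|f-\wh r_n\|_\infty\le2\eps/\alpha$.
\Repeat\ (each pass is an \emph{epoch})
\State Let $\phi_n(\ba)$ be a median of the values $(f(\ba):f\in\calV_n)$.
\State Draw $W\subseteq[N]$, including each unit independently with probability $q$.
\State Run $\Fit(\lceil196A^s\ell/\eps^2\rceil)$ to get $(\wt r_n)$, playing $(\ba_W,\ba^0_{-W})$ whenever it requests $\ba$.\label{l:probe}
\State Let $\Flag(\ba)=\{n:|\wt r_n(\ba)-\phi_n(\ba)|>4\eps\}$.
\State Choose $\ba^1\in\calC$ maximizing $|\Flag(\ba^1)|$. While some action in $\calC$ flags more than $\theta N/4$ units that no chosen action flags, choose it as well.
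\State For each chosen action take a list in $\calL$ covering it. Let $\Lambda$ be the union of these lists.
\State Play each $\ba\in\Lambda$ for $\lceil2\ell/\eps^2\rceil$ rounds. For each $n$, delete from $\calV_n$ every $f$ such that $f(\ba)$ differs from the sample mean of unit $n$ by more than $2\eps$.\label{l:list}
\Until{fewer than $\alpha N/16$ of the sets $\calV_n$ lost at least half of their elements in this epoch}
\State Commit to a maximizer over $\calC$ of $\sum_n\phi_n$, using the medians from the start of the last epoch.
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:bounded}
Under Assumptions~\ref{ass:noise} and~\ref{ass:sparse}, suppose that the influence is at most $d$ and $T\ge\Gamma^3$. Then Algorithm~\ref{alg:probe} has
\[
\E\,\Reg_T=O\Big(A^{2s}\ell^3\;T^{2/3}\,\big(\Gamma^3/T\big)^{1/(105s^2)}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:rs}
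Fix $s\ge7$ and $\eta>0$, and let $k=\lfloor(s-1)/2\rfloor$. Let $T$ be large enough in terms of $s$ and $\eta$, and let $N\ge T^2$. For every algorithm there is an undirected instance satisfying Assumption~\ref{ass:sparse}, with independent standard Gaussian noise, on which
\[
\E\,\Reg_T\ge T^{\frac23-\frac{2}{3k(k-2)}-\eta}.
\]
\end{theorem}

Appendix~\ref{app:bounded} proves Lemma~\ref{lem:lists} and Theorem~\ref{thm:bounded}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:rs}.

\textbf{Dependence on the horizon.}
Fix $A$ and $s$. Let $\zeta(s)$ be the infimum of all $\zeta$ for which some algorithm has expected regret at most $\mathrm{polylog}(NT)\,T^\zeta$ on all unknown undirected networks. When $T<\Gamma^3$ the regret is trivially polylogarithmic. Hence the two theorems give
\[
\frac23-\frac{2}{3k(k-2)}\ \le\ \zeta(s)\ \le\ \frac23-\frac1{105s^2},
\]
where the upper bound holds for all $s$ and the lower bound for $s\ge7$. Thus $\zeta(s)=2/3-\Theta(1/s^2)$, and $\zeta(s)\ge7/12$ for $s\ge9$. The $\sqrt T$ rates for known graphs \citep{jamshidi} and for additive rewards \citep{wang} do not extend to this setting.

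\textbf{Dependence on the influence.}
Fix $A$ and $s\ge2$, and let $N=T^2$. Theorem~\ref{thm:bounded} improves polynomially on $T^{2/3}$ whenever $d\le T^{1/(7s)}$. Theorem~\ref{thm:lower} rules this out once $d\gtrsim sT^{2/(3s)}$. The transition therefore occurs at $d=T^{\Theta(1/s)}$.

\section{Conclusion}

On large networks with unknown sparse interference, the minimax regret is $(A^s\log N)^{1/3}T^{2/3}$ up to a factor $O(s^{1/3})$. On undirected networks the exponent of $T$ drops by $\Theta(1/s^2)$. Three questions remain open: the factor $s^{1/3}$, the exact value of $\zeta(s)$, and the minimax rate at horizons beyond $N^{s/2}$. Algorithm~\ref{alg:probe} has large constants and is not computationally efficient, so a practical version would also be of interest.

\appendix

\section{Proofs for Unknown Interference}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:cells}}

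Choose sets $S,S'$ of size $s$ that contain the relevant coordinates of $f,f'$ respectively. Let $\Pi_S$ be the operator that averages uniformly over the coordinates outside $S$. The operators $\Pi_S$ and $\Pi_{S'}$ commute and do not increase the supremum norm. Since $\Pi_Sf=f$ and $\Pi_{S'}f'=f'$, the product $(\mathrm{Id}-\Pi_S)(\mathrm{Id}-\Pi_{S'})$ annihilates $g=f-f'$. That is,
\[
g=\Pi_Sg+\Pi_{S'}g-\Pi_S\Pi_{S'}g .
\]
Every value of $\Pi_Sg$ or $\Pi_{S'}g$ is a cell mean of $g$. Each of the three terms thus has norm at most $\max_Q|g[Q]|$.\qed

\subsection{Helper Lemma}

\begin{lemma}\label{lem:fit}
For any $\lambda>0$, with probability at least $1-3N(NA)^se^{-\lambda}$, the output of $\Fit(E)$ satisfies $\max_n\|\wh r_n-r_n\|_\infty\le14\sqrt{A^s\lambda/E}$.
\end{lemma}

\begin{proof}
We may assume $E\ge8A^s\lambda$, since otherwise the bound exceeds $1$. Fix $n$ and $Q$. By the Chernoff bound, at least $E/(2A^s)$ actions fall in $Q$, except with probability $e^{-E/(8A^s)}\le e^{-\lambda}$. Condition on the set of rounds in which they do. The rewards of unit $n$ in these rounds are independent with mean $r_n[Q]$. By Hoeffding's lemma they are sub-Gaussian with variance proxy $1+1/4$. For $x=\sqrt{5A^s\lambda/E}$, the conditional probability that $|\wh\mu_n(Q)-r_n[Q]|>x$ is therefore at most $2e^{-Ex^2/(5A^s)}=2e^{-\lambda}$.

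Take a union bound over $n$ and $Q$. Since $r_n$ is a candidate in line 3, we get $|\wh r_n[Q]-\wh\mu_n(Q)|\le x$, and hence $|\wh r_n[Q]-r_n[Q]|\le2x$, for all $Q$. Proposition~\ref{prop:cells} bounds the error by $6x$, and $6\sqrt5<14$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $y=(A^s\lambda)^{1/3}T^{2/3}\ge1$. Exploration costs at most $E\le2y$. If $E<T$, then $E\ge y$. By Lemma~\ref{lem:fit}, with probability at least $1-\delta$ the committed action has gap at most $28\sqrt{A^s\lambda/y}=28y/T$. The total is at most $30y$.\qed

\section{Proofs for Bounded Influence}\label{app:bounded}

\subsection{Proof of Lemma~\ref{lem:lists}}

Identify an action $\ba$ with the subset $\{(n,a_n):n\in[N]\}$ of $\Omega=[N]\times[A]$. Call a subset of $\Omega$ \emph{extendable} if some action in $\calC$ contains it. Let $Z$ contain each element of $\Omega$ independently with probability $p$, and put
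\[
\psi(F)=\P(Z\cup F\text{ is extendable}).
\]
If $F$ is extendable, then $\psi(F)\ge\P(Z=\emptyset)=(1-p)^{NA}\ge2^{-2pNA}$.

Given $\ba\in\calC$, start from $F=\emptyset$. While some $U\subseteq\ba$ with $|U|\le2s$ has $\psi(F\cup U)<\psi(F)/2$, replace $F$ by $F\cup U$. This stops within $\lfloor2pNA\rfloor$ steps. Call the result the \emph{fingerprint} of $\ba$. The number of subsets of $\Omega$ of size at most $2s$ is at most $(NA+1)^{2s}\le e^\ell$. So there are at most $\exp(\ell\lfloor2pNA\rfloor)$ fingerprints.

For each fingerprint $F$, define a random action $\ba'$ as follows. Draw $Z$ conditioned on $Z\cup F$ being extendable, and let $\ba'$ be the first action in $\calC$ that contains $Z\cup F$. For any $U\subseteq\Omega$,
\[
\P(U\subseteq\ba')\ge\P(U\subseteq Z\mid Z\cup F\text{ is extendable})=p^{|U|}\,\frac{\psi(F\cup U)}{\psi(F)}.
\]
Call $U$ \emph{likely} if $|U|\le2s$ and $\P(U\subseteq\ba')\ge p^{2s}/2$. By the stopping rule, if $\ba$ has fingerprint $F$, then all its subsets of size at most $2s$ are likely.

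Draw $\lceil2\ell p^{-2s}\rceil$ independent copies of $\ba'$. A given likely set lies in none of them with probability less than $e^{-\ell}$. Hence there is an outcome $\Lambda_F$ in which every likely set lies in some copy. This list covers every action with fingerprint $F$. Take $\calL$ to be the family of the lists $\Lambda_F$.\qed

\subsection{Helper Lemmas}

Consider one epoch, and condition on everything that precedes it. Then $\calC$, $\calL$, the sets $\calV_n$ and the medians $\phi_n$ are fixed, and $W$ is fresh.

For the analysis, we define a random sample $I$ of units. Put $n$ in $I$ if $\calN(n)\subseteq W$ and an independent coin of bias $q^{s-|\calN(n)|}$ lands heads. Thus $\P(n\in I)=q^s$ for every $n$.

\begin{lemma}\label{lem:sample}
Let $X\subseteq[N]$ be fixed. If $|X|\ge\alpha N$, then $\P(|I\cap X|\le\theta N/2)\le e^{-\theta N/(8d)}$. If $|X|<\alpha N/16$, then $\P(|I\cap X|\ge\theta N/4)\le e^{-\theta N/(8d)}$.
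\end{lemma}

\begin{proof}
This is a read-$d$ tail bound \citep[cf.][]{gavinsky}. We use the inequality of \citet{finner}: if $Y_1,Y_2,\dots$ are finitely many nonnegative functions of independent variables, and each variable is read by at most $d$ of them, then $\E\prod_iY_i\le\prod_i(\E Y_i^d)^{1/d}$. For $z=\pm1$ it gives
\[
\E\,e^{z|I\cap X|/d}\le\big(1+q^s(e^z-1)\big)^{|X|/d}\le\exp\big(q^s|X|(e^z-1)/d\big).
\]
Apply Markov's inequality with $z=-1$ and $z=1$ respectively. The claims follow from $\theta=\alpha q^s$, $(1-e^{-1})-\frac12>\frac18$ and $\frac14-\frac{e-1}{16}>\frac18$.
\end{proof}

Call the epoch \emph{accurate} if $|\wt r_n(\ba)-r_n(\ba_W,\ba^0_{-W})|\le\eps$ for all $n$ and $\ba$, and all sample means in line~\ref{l:list} have error at most $\eps$. Say that unit $n$ is \emph{wrong at $\ba$} if $|\phi_n(\ba)-r_n(\ba)|>5\eps$.

\begin{lemma}\label{lem:progress}
Suppose that at least $\alpha N$ units are wrong at some $\ba\in\calC$. Then the probability that the epoch is accurate and meets the stopping condition is at most $T^{-2}$.
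\end{lemma}

\begin{proof}
For a list $\Lambda'$, let $H(\Lambda')$ be the set of units $n$ such that at least half of the functions $f\in\calV_n$ satisfy $\max_{\ba'\in\Lambda'}|f(\ba')-r_n(\ba')|>3\eps$. The map $H$ does not depend on $W$. In an accurate epoch, $\calV_n$ loses at least half of its elements for every $n\in H(\Lambda)$. It therefore suffices to show $|H(\Lambda)|\ge\alpha N/16$. We first observe that
\begin{equation}\label{eq:halve}
\Lambda'\text{ covers }\ba''\ \text{ and }\ |\phi_n(\ba'')-r_n(\ba'')|>3\eps\quad\Longrightarrow\quad n\in H(\Lambda').
\end{equation}
Indeed, $\phi_n(\ba'')$ is a median, so at least half of the $f\in\calV_n$ have $|f(\ba'')-r_n(\ba'')|>3\eps$. Each difference $f-r_n$ depends on at most $2s$ coordinates, and some action in $\Lambda'$ agrees with $\ba''$ on them.

Let $X$ be the set of units that are wrong at $\ba$. If $2pNA<1$, then $\calL$ consists of a single list. In that case $\Lambda$ covers $\ba$, and \eqref{eq:halve} gives $X\subseteq H(\Lambda)$, as required.

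Now let $2pNA\ge1$, so that $N\ge64d\ell/\theta^2$. The algorithm chooses at most $4/\theta$ actions: if it chooses more than one, then each of them flags more than $\theta N/4$ new units. Hence $\Lambda$ belongs to a family of unions, fixed before $W$ is drawn, of size at most
\[
|\calL|^{4/\theta}\le\exp(8pNA\ell/\theta)=\exp\big(\theta N/(16d)\big).
\]
By Lemma~\ref{lem:sample} and a union bound, the following two statements hold except with probability $2e^{-\theta N/(16d)}\le2e^{-4\ell}\le T^{-2}$:
\begin{enumerate}[label=(\alph*)]
\item $|I\cap X|>\theta N/2$;
\item every $\Lambda'$ in the family with $|I\cap H(\Lambda')|\ge\theta N/4$ has $|H(\Lambda')|\ge\alpha N/16$.
\end{enumerate}

Assume these statements and accuracy. For $n\in I$ we have $\calN(n)\subseteq W$, so $\|\wt r_n-r_n\|_\infty\le\eps$. Therefore $I\cap X\subseteq\Flag(\ba)$. When the selection of actions ends, all but at most $\theta N/4$ units of $\Flag(\ba)$ are flagged by a chosen action. By (a), at least $\theta N/4$ units of $I$ are flagged by a chosen action.

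If $n\in I$ is flagged by a chosen action $\ba''$, then $|\phi_n(\ba'')-r_n(\ba'')|>3\eps$, and so $n\in H(\Lambda)$ by \eqref{eq:halve}. Thus $|I\cap H(\Lambda)|\ge\theta N/4$, and (b) finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}

From \eqref{eq:params} and $T\ge\Gamma^3$ we have $1/T\le\alpha\le1$ and $\eps^3T=\alpha^2$. Hence $1/T\le\eps\le\alpha^4$.

\emph{The good event.} Let $G$ be the event that line~\ref{l:init} returns estimates with $\|\wh r_n-r_n\|_\infty\le\eps/\alpha$ for all $n$, that every completed epoch is accurate, and that the loop does not stop in an epoch satisfying the hypothesis of Lemma~\ref{lem:progress}.

The function $\ba\mapsto r_n(\ba_W,\ba^0_{-W})$ is an $s$-junta. By Lemma~\ref{lem:fit} with $\lambda=\ell$, each call to $\Fit$ therefore misses its target accuracy with probability at most $3N(NA)^se^{-\ell}\le T^{-2}$. Each of the at most $NT$ sample means has error above $\eps$ with probability at most $2e^{-\ell}\le1/(NT^2)$. There are at most $T$ epochs. Hence $\P(G^c)=O(1/T)$, and $G^c$ contributes $O(1)$ to the expected regret.

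On $G$ we have $\ba^*\in\calC$, and every action in $\calC$ has gap at most $4\eps/\alpha$. The rounded function $\eps\lfloor r_n/\eps\rfloor$ belongs to $\calV_n$ and is never deleted. Initially $|\calV_n|\le N^s(2/\eps)^{A^s}\le2^{A^s\ell}$. Every epoch other than the last reduces $\sum_n\log_2|\calV_n|$ by at least $\alpha N/16$. So on $G$ there are at most $K=1+16A^s\ell/\alpha$ epochs. We now bound the regret of each part of the algorithm on $G$.

\emph{Initial exploration.} Line~\ref{l:init} costs $O(A^s\ell\alpha^2/\eps^2)$.

\emph{Probing.} An action played in line~\ref{l:probe} has gap at most
\[
4\eps/\alpha+N^{-1}|\{n:\calN(n)\cap W\ne\emptyset\}|.
\]
The second term has expectation at most $sq$ in each epoch. Summing over the first $K$ epochs, the expected cost is
\[
O\Big(K\cdot\frac{A^s\ell}{\eps^2}\cdot\Big(\frac\eps\alpha+sq\Big)\Big)=O\Big(\frac{A^{2s}\ell^3\alpha^2}{\eps^2}\Big),
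\]
where we used $\eps/\alpha\le q=\alpha^3$ and $s\le\ell$.

\emph{Playing the lists.} We have $\Lambda\subseteq\calC$ and $|\Lambda|\le12\ell p^{-2s}/\theta=12\ell\Gamma\theta^{-4s-1}$. Also $\eps\Gamma\theta^{-4s-1}=\alpha^4$ by the choice of $\omega$. Line~\ref{l:list} thus costs in total
\[
O\Big(K\cdot\ell\Gamma\theta^{-4s-1}\cdot\frac{\ell}{\eps^2}\cdot\frac\eps\alpha\Big)=O\Big(\frac{A^s\ell^3\alpha^2}{\eps^2}\Big).
\]

\emph{Committing.} If the loop stops, then fewer than $\alpha N$ units are wrong at each $\ba\in\calC$. Moreover $\|\phi_n-r_n\|_\infty\le3\eps/\alpha$ for every $n$, because this holds for all members of $\calV_n$. Hence $N^{-1}\sum_n\phi_n$ is within $5\eps+3\eps$ of $\bar r$ on $\calC$. The committed action has gap at most $16\eps$.

Since $\alpha^2/\eps^2=\eps T=(\alpha T)^{2/3}$, the expected regret is $O(A^{2s}\ell^3(\alpha T)^{2/3})$. Finally, $3\omega-2=36s^2+21s+13\le70s^2$, so $\alpha^{2/3}\le(\Gamma^3/T)^{1/(105s^2)}$.\qed

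\section{Proofs of the Lower Bounds}\label{app:lower}

Both lower bounds use many copies of a gadget with a hidden key. Searching for the key quickly is penalized. The units that respond to the key are hidden among many others, which prevents the learner from averaging their observations.

\subsection{Helper Lemmas}

\begin{definition}
A \emph{$(D,g,\pi,\beta)$-lock} consists of a set $J$ of at most $D$ coordinates, at most $D$ fixed \emph{checks} $[A]^J\to\{0,1\}$, and a random \emph{key} that determines $g\le D$ \emph{tests} $h_1,\dots,h_g:[A]^J\to\{0,1\}$. Writing $V$ for the sum of the checks, we require:
\begin{enumerate}[label=\textup{(L\arabic*)},leftmargin=*]
\item for every key, some $x$ has $V(x)=0$ and $h_j(x)=1$ for all $j$;
\item for every $x$, $\P(h_j(x)=1\text{ for some }j)\le\pi+\beta V(x)/D$.
\end{enumerate}
\end{definition}

Given a lock, $N\ge4D$ and $\gamma\in(0,1]$, we build a random instance with standard Gaussian noise. Take $m=\lfloor N/(4D)\rfloor\ge N/(8D)$ disjoint copies of the lock, with independent keys.
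\begin{itemize}[leftmargin=*]
\item Each coordinate of each copy is the treatment of its own unit.
\item Each check of each copy has its own unit, whose mean reward is one minus the check.
\item For each $j\in[g]$ there is a pool of $2m$ further units. An independent uniformly random injection assigns each copy a unit of this pool. The mean reward of that unit is $\gamma$ times the $j$th test of the copy.
\end{itemize}
This uses at most $4mD\le N$ units. All mean rewards not specified above are zero.

\begin{lemma}\label{lem:lock}
Suppose that $0<\mu\le\log(1+N/(16D^2))$ and $8\pi T\le\mu/\gamma^2\le T/2$. On this random instance, every algorithm has
\[
\E\,\Reg_T\ge\frac1{256}\min\Big\{\frac{\mu}{\beta\gamma^2},\ \frac{g}{D}\,\gamma T\Big\}.
\]
\end{lemma}

\begin{proof}
By (L1), $N\Reg_T$ is the sum over the copies of
\[
Y=\sum_{t=1}^T\Big(V(x_t)+\gamma\sum_{j=1}^g\big(1-h_j(x_t)\big)\Big),
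\]
where $x_t$ is the restriction of $\ba_t$ to the copy. Fix one copy, and put $M=\mu/\gamma^2$ and $B=MD/(8\beta)$. Call round $t$ a \emph{hit} if $h_j(x_t)=1$ for some $j$. Call it \emph{early} if $\sum_{t'\le t}V(x_{t'})\le B$. Let $G$ be the event that at most $M$ early rounds are hits.

Suppose that $G$ holds. If some round is not early, then $Y\ge B$. Otherwise $Y\ge\gamma g(T-M)\ge\gamma gT/2$. We will show that $\P(G)\ge1/4$. The lemma then follows from
\[
\E\,\Reg_T\ge\frac mN\cdot\frac14\min\{B,\gamma gT/2\}\ge\frac1{32D}\min\{B,\gamma gT/2\}.
\]

Let $\P_0$ be the law of the experiment in which the test units of the fixed copy always have mean zero. Under $\P_0$, the key of this copy is independent of the actions. By (L2), the expected number of early hits is at most $\pi T+\beta B/D\le M/4$. Hence $\P_0(G)\ge3/4$.

Let $\P_1$ be the law in which these units behave as in the true instance during the first $\lfloor M\rfloor$ hits and have mean zero afterwards. The laws $\P$ and $\P_1$ agree until the action of hit number $\lfloor M\rfloor+1$ has been chosen. The event $G$ fails exactly when that hit exists and is early. Therefore $\P(G)=\P_1(G)$.

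It remains to compare $\P_1$ with $\P_0$. Condition on all keys, on the test units of all other copies, and on the random seed of the algorithm. The test units $\bv=(v_1,\dots,v_g)$ of the fixed copy are then independent, and $v_j$ is uniform on the $m+1$ unused units of pool $j$. Given $\bv$, the likelihood ratio of the observations under $\P_1$ relative to $\P_0$ is
\[
Z_{\bv}=\exp\Big(\sum_{t,j}\big(\nu_{tj}R_{v_jt}-\nu_{tj}^2/2\big)\Big).
\]
Here $\nu_{tj}\in\{0,\gamma\}$ is a function of $\ba_1,\dots,\ba_t$ that does not involve $\bv$, and $\sum_t\nu_{tj}^2\le M\gamma^2=\mu$ for each $j$.

Under $\P_0$ the unused units show pure noise. So $Z_{\bv}Z_{\bv'}$ is the final value of a mean-one exponential martingale, multiplied by $\exp(\sum_{j:v_j=v'_j}\sum_t\nu_{tj}^2)$. It follows that $\E_0Z_{\bv}Z_{\bv'}\le\exp(\mu|\{j:v_j=v'_j\}|)$. Averaging over independent $\bv$ and $\bv'$, the laws of the observations satisfy
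\[
1+\chi^2(\P_1\,\|\,\P_0)\le\Big(1+\frac{e^\mu-1}{m+1}\Big)^g\le\exp\Big(D\cdot\frac{N}{16D^2}\cdot\frac{8D}{N}\Big)=e^{1/2}.
\]
Their total variation distance is thus at most $\frac12\sqrt{e^{1/2}-1}<\frac12$. Given the keys, $G$ depends only on the actions. Removing the conditioning gives $\P_1(G)\ge\frac34-\frac12=\frac14$.
\end{proof}

We call treatment $1$ \emph{off} and every other treatment \emph{on}, and we read coordinates as bits in this way. A \emph{counter} on bits $\xi_1,\dots,\xi_L$ consists of $L+1$ new coordinates $z_0,\dots,z_L$ and the $3L$ checks
\[
\xi_u(1-z_u),\qquad\xi_uz_{u-1},\qquad z_{u-1}(1-z_u)\qquad(u\in[L]).
\]

\begin{lemma}\label{lem:counter}
The checks of a counter sum to at least $\sum_u\xi_u-1$. If $\sum_u\xi_u\le1$, then some choice of $z$ makes them all zero.
\end{lemma}

\begin{proof}
For either value of $\xi_u$, the three checks at $u$ sum to at least $\xi_u-z_u+z_{u-1}$. Summing over $u$ proves the first claim. For the second, take $z_0=0$ and $z_u=\xi_1+\dots+\xi_u$.
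\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The lock.} Let $L=\lceil176\,T^{2/(3s)}\rceil$ and $g=D=3sL$. Take $s$ rows of $L$ coordinates $x_{l,u}$, and put a counter on each row. Let $h=\lceil s/2\rceil$, and let $\calW\subseteq[A]^s$ be the set of words with at least $h$ entries on. A uniform entry is on with probability at least $1/2$, so $|\calW|\ge A^s/2$.

The key is a uniform pair $(u,b)\in[L]^s\times\calW$. All $g$ tests equal the indicator that $x_{l,u_l}=b_l$ for every $l\in[s]$. Checks read two coordinates and tests read $s$, so Assumption~\ref{ass:sparse} holds. The influence is at most $D+2=O(sT^{2/(3s)})$.

For (L1), set $x_{l,u_l}=b_l$, turn the rest of each row off, and apply Lemma~\ref{lem:counter}.

For (L2), fix $x$, and let $w$ be the number of row coordinates that are on. Let $P$ be the probability that $(x_{l,u_l})_{l\in[s]}\in\calW$. The test is passed with probability $P/|\calW|\le2A^{-s}P$. If $w\ge2s$, then $V(x)\ge w-s\ge w/2$, and Markov's inequality gives
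\[
P\le\frac{w}{Lh}\le\frac{4V(x)}{sL}=\frac{12V(x)}{D}.
\]
If $w<2s$, then a union bound over sets of $h$ rows gives
\[
P\le\frac{(w/L)^h}{h!}\le\Big(\frac{ew}{Lh}\Big)^h\le\Big(\frac{11}{L}\Big)^{s/2}\le\frac{T^{-1/3}}{16}.
\]
So (L2) holds with $\pi=A^{-s}T^{-1/3}/8$ and $\beta=24A^{-s}$.

\emph{The parameters.} For large enough $C_0$ we have $N\ge(4D)^3$, and hence $N/(16D^2)\ge N^{1/3}$. We may therefore take $\mu=\frac13\log N\ge1$. Let $\gamma=(A^s\mu/T)^{1/3}$, which lies in $[T^{-1/3},1]$. Then $\mu/\gamma^2=A^{-s}\gamma T$, which lies between $8\pi T$ and $T/2$. Lemma~\ref{lem:lock} gives $\E\,\Reg_T\ge\gamma T/6144$ on average over the random instance, and hence for some fixed instance.\qed

\subsection{Proof of Theorem~\ref{thm:rs}}

Let $L$ be the least even integer that is at least $64\,T^{1/(3(k-2))}$. We use two classical facts, valid for large even $L$.
\begin{itemize}[leftmargin=*]
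\item There is a set $\calB\subseteq[L]$ of size $L^{1-o(1)}$ that contains no nontrivial three-term arithmetic progression \citep{behrend}.
\item There is a $3$-regular graph on $[L]$ in which at least $c_1|X|$ edges leave every set $X$ with $|X|\le L/2$, where $c_1>0$ is universal \citep{bollobas}. We call it the expander.
\end{itemize}

Consider the bipartite graph with sides $[2L]$ and $[3L]$ and edges $e(\kappa,b)=(\kappa+b,\kappa+2b)$, for $\kappa\in[L]$ and $b\in\calB$. For each $\kappa$, the edges $e(\kappa,\cdot)$ form a matching $M_\kappa$. This matching is induced. Indeed, $(\kappa+b,\kappa+2b')=e(\kappa',b'')$ implies $b+b''=2b'$, and hence $b=b'=b''$ and $\kappa'=\kappa$.

\emph{The lock.} There are $k$ disjoint blocks. In each block, every vertex $v$ of the bipartite graph has $L$ coordinates $y_{v,1},\dots,y_{v,L}$. Each block has two kinds of checks.
\begin{itemize}[leftmargin=*]
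\item For each vertex $v$ and each expander edge $\{i,i'\}$, there is the check $|y_{v,i}-y_{v,i'}|$.
\item For each $b\in\calB$, there is a counter on the $L$ bits $\xi_{\kappa,b}=y_{u,\kappa}\,y_{v,\kappa}$, where $\kappa\in[L]$ and $(u,v)=e(\kappa,b)$.
\end{itemize}
A block has at most $7L^2$ coordinates and at most $11L^2$ checks. Put $D=11kL^2$ and $g=|\calB|L$, so that $g/D=L^{-o(1)}$.

The key consists, independently for each block $l$, of a uniform $\kappa_l\in[L]$ and an independent uniform bijection $\sigma_l:[g]\to\calB\times[L]$. Test $j$ asks that $y_{u,i}\,y_{v,i}=1$ in every block $l$, where $(b,i)=\sigma_l(j)$ and $(u,v)=e(\kappa_l,b)$.

A check reads at most $3$ coordinates, and a test reads $2k$. A coordinate $y_{v,i}$ is read by three expander checks, at most two counter checks and at most one test, because each $M_\kappa$ is a matching. A counter coordinate is read by at most four checks. We make the network undirected by adding reverse edges and self-loops, without changing any reward. All neighborhoods then have size at most $\max\{7,2k+1\}\le s$.

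For (L1), in block $l$ turn on exactly those $y_{v,i}$ for which $v$ is an endpoint of $M_{\kappa_l}$. The expander checks vanish. Since the matching is induced, $\xi_{\kappa,b}=1$ only for $\kappa=\kappa_l$, and Lemma~\ref{lem:counter} applies.

For (L2), fix an assignment, let $V$ be its sum of checks, and consider one block. Let $w_v=\sum_iy_{v,i}$. For $(u,v)=e(\kappa,b)$ we have
\[
y_{u,i}\,y_{v,i}\le\xi_{\kappa,b}+|y_{u,i}-y_{u,\kappa}|+|y_{v,i}-y_{v,\kappa}|.
\]
Sum this over all $gL$ triples $(\kappa,b,i)$. Each vertex lies in at most one edge of each $M_\kappa$. By Lemma~\ref{lem:counter} and expansion, the total is at most
\[
L(|\calB|+V)+\sum_v2w_v(L-w_v)\le g+C_1LV,\qquad C_1=1+2/c_1.
\]
So the requirement of a given test in this block holds with probability at most $\rho=1/L+C_1V/g$. The blocks are independent, and hence some test is passed with probability at most $\min\{1,g\rho^k\}$.

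If $C_1V/g\le1/L$, this is at most $g(2/L)^k$. Otherwise it is at most $g^{1/k}\rho\le2C_1g^{1/k}V/g$. As $g\le L^2$, (L2) holds with
\[
\pi=2^kL^{2-k},\qquad\beta=2C_1L^{2/k}D/g=L^{2/k+o(1)}.
\]

\emph{The parameters.} Take $\mu=1$ and $\gamma=T^{-1/3}$. Since $k\ge3$, we have $D^2=O(k^2T^{4/3})$. Thus $N\ge32D^2$ for large $T$, and $\mu$ is admissible. Next, $L^{k-2}\ge64^{k-2}T^{1/3}\ge2^{k+3}T^{1/3}$, so $8\pi T\le T^{2/3}=\mu/\gamma^2\le T/2$. Lemma~\ref{lem:lock} gives
\[
\E\,\Reg_T\ge T^{2/3}L^{-2/k-o(1)}=T^{\frac23-\frac2{3k(k-2)}-o(1)}
\]
on average over the random instance, and hence for some fixed instance.\qed

\end{document}
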